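# A product-free ReLU generator for fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, Girard and Gobet proved that a ReLU neural network with $N$ Gaussian inputs can approximate fractional Brownian motion uniformly at the rate $N^{-H}(\log N)^{1/2}$, with probability $1-p$, using $\mathcal O(\log N)$ hidden layers and $\mathcal O(N^{1+\zeta}\log N)$ parameters for any $\zeta>0$. We give a short and elementary proof. The network computes the increments on a grid exactly, by a fast Fourier transform. It then adds them up, after clipping each one at a level that grows with time. No series expansion of the process is needed, and no multiplication is approximated. The argument also allows $p=0$, which these authors left open, and $\zeta=0$. For standard Brownian motion, two hidden layers and $\mathcal O(N)$ parameters suffice.

**Keywords:** fractional Brownian motion, generative models, ReLU networks, circulant embedding

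**MSC:** 60G22, 60G15, 68T07

## 1 Introduction

A generative model represents a random object, exactly or approximately, as the image of a simple noise under a parametric map. For a process on $[0,1]$, a natural choice of map is a neural network (NN) whose inputs are the time $t$ and $N$ independent standard Gaussian variables. One then asks how accurate the generated paths can be, and how deep and large the network must be to reach that accuracy.

Allouche, Girard and Gobet [1] studied this question for fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$. Their ReLU networks attain the uniform error $N^{-H}(1+\log N)^{1/2}$, which is the best rate available to series expansions with $N$ terms [11]. Their proof starts from a wavelet series, whose truncation error is supplied by a theorem of Ayache and Taqqu [2]. They construct a smooth wavelet, approximate its fractional primitive by localized Taylor polynomials, and emulate all products with the networks of Yarotsky [17]. These product networks are accurate only on bounded sets, so an event of probability $p$ has to be discarded. Whether $p=0$ is possible is asked in [1, Remark 2]. We know of no other proof of their theorem. Rate-optimal trigonometric series are also available [14], but emulating them term by term again requires approximate basis functions and approximate products.

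We avoid both approximations by means of two observations. First, the increments of fBm on a regular grid can be generated by a *linear* map that factors into a few sparse matrices, and a ReLU network computes such a map exactly. Second, an increment can be switched on at the right time without being multiplied by a function of $t$: it is enough to clip it to an interval that widens with $t$. A large increment then takes a few more grid steps to appear in full, and no event has to be excluded. The resulting network has depth $\mathcal O(\log N)$ and complexity $\mathcal O(N\log N)$, with absolute constants, and its error bound holds almost surely.

The tools are classical. The linear map is the circulant embedding of Davies and Harte [6], in the real form found in [9]. Its validity for fBm follows from work of Dietrich and Newsam [8] and Craigmile [4]; see also [15]. The fast Fourier transform (FFT) [3] has often been written as a sparse network, for instance in [5, 13]. Our discretization estimate is Lévy's dyadic chaining [12], and much finer results on grid approximation appear in [10]. Exact ReLU formulas for minima and maxima are standard [7], and a ReLU cut-off replaces multiplication by an indicator, for bounded functions, in [16]. Our contribution is the clipped sum (7), whose error bound needs no prior bound on the increments, and its combination with these tools. We include proofs of the embedding, the FFT and the chaining estimate, so that no result from the cited papers is assumed.

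Section 2 states the results and derives those of [1] from them. Section 3 builds the network, first for Brownian motion (BM) and then for general $H$. The chaining estimate is proved in the Appendix.

**Notations:** We write $\sigma(x)=\max(x,0)$ and $G_{1:N}=(G_1,\dots,G_N)$. A ReLU NN is an alternating composition of affine maps and coordinatewise applications of $\sigma$, ending with an affine map. As in [1, 17], its parameters are its nonzero weights and biases. All constants in $\mathcal O(\cdot)$ are absolute from here on.

## 2 Preliminaries and main results

### 2.1 About the increments of fBm

The fBm $B^H$ is the continuous centered Gaussian process on $[0,1]$ with $B^H(0)=0$ and $\mathbb E[(B^H(t)-B^H(s))^2]=|t-s|^{2H}$. Any other normalization of the variance only rescales the output layer of the network. For a function $f$ on $[0,1]$, set
$$\Delta_nf:=\Big(f\big(\tfrac{k+1}{n}\big)-f\big(\tfrac kn\big)\Big)_{0\le k<n}.$$
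By polarization, the entries $k$ and $l$ of $\Delta_nB^H$ have covariance $n^{-2H}\gamma(k-l)$, where
$$\gamma(k):=\tfrac12\left(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\right).\tag{1}$$
We measure the size of the dyadic increments through
$$\varepsilon_j:=2^{-jH}(1+j)^{1/2},\qquad \kappa:=\sum_{j\ge0}\varepsilon_j<\infty,\qquad D:=\sup_{j\ge0}\frac{\|\Delta_{2^j}B^H\|_\infty}{\varepsilon_j}.\tag{2}$$

**Lemma 1.** *For $x\ge2$, one has $\mathbb P(D>x)\le4e^{-x^2/2}$. Moreover, with $t_j:=2^{-j}\lceil2^jt\rceil$,*
$$|B^H(t)-B^H(t_J)|\le(\kappa-1)D\,\varepsilon_J\qquad\text{for all }t\in[0,1],\ J\ge0.\tag{3}$$

See Appendix A for the proof. The random constant in our results is
$$C:=5D(D+\kappa).\tag{4}$$
It is a fixed function of the path $B^H$ and does not involve $N$. By Lemma 1, it is almost surely finite and has moments of all orders.

### 2.2 Brownian motion: main result

**Theorem 2.** *Take $H=1/2$ and $N\ge2$, and let $G_{1:N}$ be independent standard Gaussian variables on a space $(\Omega^N,\mathcal F^N,\mathbb P^N)$. One can construct $B^H$ on an extension of this space, and a ReLU NN $\widetilde B^H_N:\mathbb R\times\mathbb R^N\to\mathbb R$, so that almost surely*
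$$\sup_{t\in[0,1]}\left|B^H(t)-\widetilde B^H_N(t,G_{1:N})\right|\le C\,N^{-H}(1+\log N)^{1/2},\tag{5}$$
*with $C$ given by (4). The network has two hidden layers and $\mathcal O(N)$ neurons and parameters.*

### 2.3 Fractional Brownian motion: main result

**Theorem 3.** *Take any $H\in(0,1)$, with $N$ and $G_{1:N}$ as in Theorem 2. One can construct an fBm $B^H$ on an extension of $(\Omega^N,\mathcal F^N,\mathbb P^N)$, and a ReLU NN $\widetilde B^H_N$, so that (5) holds almost surely. The network has*

1. *at most $\log_2N+2$ hidden layers,*
2. *$\mathcal O(N\log N)$ neurons and parameters.*

**Remark 1.** A single fBm and a single random variable $C$ can serve for all $N$. Start from $B^H$ and, for each $N$, draw a vector $G^{(N)}$ from the conditional law of $G_{1:N}$ given $B^H$ in Theorem 3. Each pair $(B^H,G^{(N)})$ has the same law as in the theorem. Hence, almost surely, (5) holds for all $N\ge2$ at once. Unlike the coefficients of a series, the vectors $G^{(N)}$ are not initial segments of one sequence. The statements of [1] do not require this.

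### 2.4 Discussion

For $p\in(0,1]$, let $\rho_N=-\Phi^{-1}(p/(2N))$, where $\Phi$ is the standard Gaussian distribution function, and put $R=N\rho_N(1+\log N)^{-1/2}$. Theorem 3 of [1] asserts (5) with probability at least $1-p$, for a finite random variable $C$ not depending on $N$ or $p$. For any fixed integer $r\ge1$, its bounds on depth and complexity are constant multiples of
$$\log R\qquad\text{and}\qquad N^{1+\frac H{2r}}R^{\frac1{2r}}\log R.\tag{6}$$
Theorem 2 of [1] improves the second bound to $N\log R$ when $H=1/2$.

Both statements follow from ours, over the whole range of $N$, $p$ and $r$. Indeed, $\rho_N\ge-\Phi^{-1}(1/4)>2/3$, so $R\ge\frac23N(1+\log N)^{-1/2}$. This lower bound increases with $N$, exceeds $1$ at $N=2$, and has logarithm asymptotic to $\log N$. Thus $R>1$ and $\log N=\mathcal O(\log R)$, uniformly in $p$.

| | BM in [1] | BM here | fBm in [1] | fBm here |
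|---|---|---|---|---|
| probability of (5) | $\ge1-p$ | $1$ | $\ge1-p$ | $1$ |
| depth | $\log N$ | $2$ | $\log N$ | $\log N$ |
| complexity | $N\log N$ | $N$ | $N^{1+\zeta}\log N$ | $N\log N$ |

Table 1: Orders of magnitude in $N$, for fixed $p>0$ and $\zeta>0$.

## 3 Proofs

Let $J\ge0$ be the integer for which $n:=2^J$ satisfies $2n\le N<4n$, and write $\varepsilon:=\varepsilon_J$. Subsection 3.1 turns $n$ increments into a path. It applies to every $H$ and already settles the Brownian case. Subsection 3.2 generates the increments of fBm.

### 3.1 NN representation of BM

#### 3.1.1 How to avoid a product

For $y\ge0$, the projection of $x\in\mathbb R$ onto $[-y,y]$ is
$$\operatorname{clip}(x,y)=\sigma(x+y)-\sigma(x-y)-\sigma(y).$$
For $t\in[0,1]$ and $x\in\mathbb R^n$, define
$$F(t,x):=\sum_{k=0}^{n-1}\operatorname{clip}(x_k,y_k),\qquad y_k:=\sigma\big(\varepsilon(nt-k)\big).\tag{7}$$
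This is a ReLU NN with two hidden layers and $\mathcal O(n)$ neurons and parameters. The first layer holds $y_k$ and $\sigma(\pm x_k)$. The second holds $\sigma(y_k)$ and $\sigma(x_k\pm y_k)$, using $x_k=\sigma(x_k)-\sigma(-x_k)$.

**Proposition 4.** *For every $d\ge0$, every $x$ with $\|x\|_\infty\le d\varepsilon$ and every $t\in[0,1]$,*
$$\Big|F(t,x)-\sum_{0\le k<nt}x_k\Big|\le d(d+1)\varepsilon.$$

*Proof.* The $k$-th term of (7) equals $0$ if $k\ge nt$, and equals $x_k$ if $k\le nt-d$. At most $d+1$ indices lie in between. For each of them, the term differs from $x_k$ by at most $|x_k|\le d\varepsilon$. □

The network $F$ does not depend on $d$, so we are free to take $d$ random.

#### 3.1.2 Final approximation

**Proposition 5.** *Let $H\in(0,1)$, and let $X$ be a random vector on $\Omega^N$ with the law of $\Delta_nB^H$. Some extension of $\Omega^N$ carries an fBm $B^H$ such that, almost surely,*
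$$\sup_{t\in[0,1]}|B^H(t)-F(t,X)|\le C\,N^{-H}(1+\log N)^{1/2}.$$

*Proof.* Let $Q(x,\cdot)$ be a regular conditional law of fBm given that its increment vector is $x$. Equip $\Omega^N\times\mathscr C^0([0,1])$ with the measure $\mathbb P^N(\mathrm d\omega)\,Q(X(\omega),\mathrm df)$. The second coordinate is then an fBm $B^H$ with $\Delta_nB^H=X$ almost surely.

Consequently, $\|X\|_\infty\le D\varepsilon$ and $\sum_{0\le k<nt}X_k=B^H(t_J)$. Proposition 4 and (3) give, for all $t$,
$$|B^H(t)-F(t,X)|\le(\kappa-1)D\varepsilon+D(D+1)\varepsilon=D(D+\kappa)\varepsilon.$$
Finally, $\varepsilon\le4^HN^{-H}(\log_2N)^{1/2}\le5N^{-H}(1+\log N)^{1/2}$. □

*Proof of Theorem 2.* Apply Proposition 5 to $X=n^{-1/2}G_{1:n}$. The factor $n^{-1/2}$ is absorbed in the first layer of $F$. □

### 3.2 NN representation of fBm

#### 3.2.1 Exact generation of the increments

Set $\theta_j:=\pi j/n$. The discrete Fourier transform of an even, $2n$-periodic real sequence $u$ is $\widehat u_j=\sum_ku_k\cos(k\theta_j)$, where the sum runs over $-n<k\le n$. Let $c$ be the even, $2n$-periodic sequence with $c_k=\gamma(k)$ for $|k|\le n$. The next fact is known [4, 8, 15].

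**Proposition 6.** *For $0\le j<2n$, one has $\widehat c_j\ge0$.*

*Proof.* Since $\cos\le1$,
$$u_1,\dots,u_n\le0\quad\Longrightarrow\quad\widehat u_j\ge\widehat u_0\ \text{ for all }j.\tag{8}$$
By (1), the sum defining $\widehat c_0$ telescopes to $\frac12\big((n+1)^{2H}-(n-1)^{2H}\big)>0$.

If $H\le1/2$, the concavity of $x\mapsto x^{2H}$ gives $\gamma(k)\le0$ for $k\ge1$, and (8) applies to $u=c$.

If $H>1/2$, take $u_k=2c_k-c_{k-1}-c_{k+1}$. Then $\widehat u_j=2(1-\cos\theta_j)\,\widehat c_j$ and $\widehat u_0=0$, so by (8) it suffices to show that $u_1,\dots,u_n\le0$. As $u_n=2(\gamma(n)-\gamma(n-1))$, this holds if the sequence $(\gamma(k))_{k\ge0}$ is convex and nonincreasing. Both properties hold on $k\ge1$, where Taylor's formula gives
$$\gamma(k)=H(2H-1)\int_{-1}^1(1-|s|)(k+s)^{2H-2}\,\mathrm ds.$$
At the left end, $\gamma(1)=2^{2H-1}-1\le1=\gamma(0)$, and
$$2\big(\gamma(0)-2\gamma(1)+\gamma(2)\big)=7-4\cdot4^H+9^H\ge0.$$
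Indeed, this last function of $H$ vanishes at $H=1$, and for $H\le1$ its derivative is at most $4^H\big(\frac94\log9-4\log4\big)<0$. □

We may therefore define, for $0\le j<2n$ and $0\le k<n$,
$$z_j:=n^{-H}\sqrt{\frac{\widehat c_j}{2n}}\;G_{j+1},\qquad X_k:=\sum_{j=0}^{2n-1}z_j\big(\cos(k\theta_j)+\sin(k\theta_j)\big).\tag{9}$$
This uses $2n\le N$ of the inputs. The vector $X$ is centered Gaussian, with
$$\mathbb E[X_kX_l]=\frac{n^{-2H}}{2n}\sum_{j=0}^{2n-1}\widehat c_j\Big(\cos\big((k-l)\theta_j\big)+\sin\big((k+l)\theta_j\big)\Big)=n^{-2H}c_{k-l}.$$
Here the sine terms cancel because $\widehat c_j=\widehat c_{2n-j}$, and the cosine sum is evaluated by Fourier inversion. Since $|k-l|<n$, we have $c_{k-l}=\gamma(k-l)$. Thus $X$ has the law of $\Delta_nB^H$, and Proposition 5 proves (5) for
$$\widetilde B^H_N(t,G_{1:N}):=F(t,X).$$

#### 3.2.2 Architecture

It remains to compute $X$ by a ReLU NN. For $v\in\mathbb C^m$, write $(T_mv)_k=\sum_{j=0}^{m-1}v_je^{2\pi\mathbf ijk/m}$, which is $m$-periodic in $k$. By (9), $X_k$ is the sum of the real and imaginary parts of $(T_{2n}z)_k$. Separating even and odd indices gives the FFT recursion
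$$(T_mv)_k=(T_{m/2}v^{\rm even})_k+e^{2\pi\mathbf ik/m}\,(T_{m/2}v^{\rm odd})_k.$$
Hence $T_{2n}z$ is obtained from $G_{1:2n}$ in $J+1$ stages. Each stage produces $2n$ complex numbers, each a fixed linear combination of two numbers from the preceding stage.

Store every real or imaginary part $w$ as the pair of neurons $\sigma(w),\sigma(-w)$. A stage then becomes one hidden layer of $8n$ neurons, each with at most $8$ incoming weights. One more neuron per layer carries $t=\sigma(t)$. The map from the last stage to $X$ has four terms per coordinate and is absorbed in the first layer of $F$.

Altogether there are $J+3\le\log_2N+2$ hidden layers, each with $\mathcal O(N)$ neurons and parameters. This completes the proof of Theorem 3. □

**Remark 2.** Depth can be traded for size. Given an integer $q\ge1$, merge the FFT stages into at most $q$ groups of at most $s=\lceil(J+1)/q\rceil$ consecutive stages. Each output of a group is a linear combination of at most $2^s\le2N^{1/q}$ of its inputs. The same function $\widetilde B^H_N$ is therefore computed with at most $q+2$ hidden layers and $\mathcal O(qN^{1+1/q})$ parameters. In particular, the complexity bound in (6) can be met at a depth that does not grow with $N$.

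## A Complements: proof of Lemma 1

Each of the $2^j$ entries of $\Delta_{2^j}B^H$ is centered Gaussian with standard deviation $2^{-jH}$. For $x\ge2$, a union bound gives
$$\mathbb P(D>x)\le\sum_{j\ge0}\big(2e^{-x^2/2}\big)^{j+1}\le4e^{-x^2/2}.$$
Next, $t_j\to t$, and the points $t_{j-1}$ and $t_j$ are equal or adjacent in the grid of step $2^{-j}$. By continuity and the inequality $\varepsilon_{J+i}\le\varepsilon_J\varepsilon_i$,
$$|B^H(t)-B^H(t_J)|\le\sum_{j>J}|B^H(t_j)-B^H(t_{j-1})|\le D\sum_{i\ge1}\varepsilon_{J+i}\le(\kappa-1)D\,\varepsilon_J.\qquad\square$$
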